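# An exact rate–tail condition for the pseudo-generalized trimmed mean in linear regression with AR(q) errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regression-quantile trimmed mean computed after an estimated Cochrane–Orcutt transformation, for stationary AR(q) errors with parameter $\rho\neq0$. The distribution function of the innovation $e$ is continuous and increases at least linearly near the two trimming quantiles, and the largest leverage is $o(1/\log^2 n)$. Let $\eta_n\to0$. We prove that estimating $\rho$ has no first-order effect on the slopes, for all such designs and all estimators with error $O_p(\eta_n)$, if and only if $E\min\{n,(\log^+(\eta_n|e|))^2\}\to0$. In particular, consistency alone is enough exactly when $E(\log^+|e|)^2<\infty$. Under the latter condition we also identify the effect on the intercept, which need not vanish.

## 1. Introduction

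When regression errors are autocorrelated, generalized least squares is more efficient than least squares, but it remains vulnerable to heavy tails. One remedy is to remove the autocorrelation by the transformation of Cochrane and Orcutt (1949) and then apply a robust estimator. We consider the model

$$y_i=x_i'\beta+\epsilon_i,\quad i=1,\dots,n,\qquad \epsilon_i=\rho_1\epsilon_{i-1}+\dots+\rho_q\epsilon_{i-q}+e_i. \tag{1.1}$$

The $e_i$ are i.i.d. with distribution function $F$, and $(\epsilon_i)$ is stationary. The $x_i$ are nonrandom $p$-vectors with first entry 1, which may depend on $n$. The dimensions $p$ and $q$ are fixed.

For independent errors, the trimmed mean of Koenker and Bassett (1978) was analysed by Ruppert and Carroll (1980) and Jurečková (1984). Lai, Thompson and Chen (2004) applied it to the transformed data. They called it the generalized trimmed mean (GTM) when $\rho$ is known, and the pseudo-generalized trimmed mean (PGTM) when $\rho$ is estimated. Their Theorem 3.6 states that the two have the same linear representation. It assumes $q=1$, a root-$n$ consistent $\hat\rho$, a finite variance, a differentiable density and bounded fourth design moments.

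Related work treats other estimators. Amemiya (1973) studied least squares with an estimated autoregressive covariance, and Wu (2007) studied M-estimators with untransformed dependent errors. For autoregressive errors, Jurečková, Koul and Picek (2026) consider a rank estimator under smooth, exponentially tailed densities. Linden (2026) considers joint quantile regression estimation of $(\beta,\rho)$ under density and moment conditions. We know of no earlier necessary and sufficient condition on the accuracy of $\hat\rho$ for a robust estimator of this kind.

We give such a condition. Assume that $\rho\ne0$, that $F$ is continuous and increases at least linearly near the trimming quantiles, and that the largest leverage is $o(1/\log^2n)$. Then an accuracy $\hat\rho-\rho=O_p(\eta_n)$, with $\eta_n\to0$, guarantees the equivalence of the PGTM and GTM slopes for all designs if and only if

$$E\min\bigl\{n,\ (\log^+(\eta_n|e|))^2\bigr\}\longrightarrow0. \tag{1.2}$$

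The logarithm has a simple source. If the transformation is wrong by $\eta_n$, one large innovation $e$ contaminates about $\log^+(\eta_n|e|)$ transformed observations. When any positive moment of $e$ is finite, (1.2) holds for every $\eta_n\to0$, so $\hat\rho$ needs no rate at all. We also show that the theorem of Lai et al. requires an extra term for the intercept.

That a nuisance estimator may need only consistency is a known principle; see Andrews (1994). Doukhan, Massart and Rio (1995) and Rio (1998) prove stochastic equicontinuity under summable mixing coefficients. We use no mixing condition. Our maximal inequality combines block symmetrization, used for Markov chains by Bertail and Portier (2019), with a cluster bound of the type familiar from continuum percolation (Hall, 1985). The necessity proof uses the projection of Hájek (1968).

Section 2 defines the estimators and Section 3 states the results. The assumptions and proofs are in the Appendix.

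## 2. Generalized and pseudo-generalized trimmed means for AR(q) errors

For $r\in\mathbb R^q$ and $i>q$, put

$$u_i(r)=y_i-\sum_{k=1}^q r_ky_{i-k},\qquad z_i(r)=x_i-\sum_{k=1}^q r_kx_{i-k}.$$

The first $q$ rows $(u_i(r),z_i(r)')$ are obtained by multiplying the first $q$ rows $(y_i,x_i')$ by a $q\times q$ matrix $\Pi(r)$ that is bounded near $\rho$. Taking $\Pi=0$ discards these rows. Lai et al. use $q=1$ and $\Pi(r)=(1-r^2)^{1/2}$. Stack the rows into $u(r)$ and $Z(r)$, and write $Z=Z(\rho)$ and $z_i=z_i(\rho)$.

With $W_i=(\epsilon_{i-1},\dots,\epsilon_{i-q})'$, we have for $i>q$

$$u_i(r)=z_i(r)'\beta+e_i(r),\qquad e_i(r)=e_i-(r-\rho)'W_i. \tag{2.1}$$

A regression quantile $\hat\beta(\alpha;r)$ is any minimizer in $b$ of

$$\sum_{i=1}^n\{u_i(r)-z_i(r)'b\}\{\alpha-I(u_i(r)\le z_i(r)'b)\}.$$

Fix $0<\alpha_1<\alpha_2<1$.

**Definition 2.1.** Let $A(r)$ be diagonal with entries $I\{z_i(r)'\hat\beta(\alpha_1;r)\le u_i(r)\le z_i(r)'\hat\beta(\alpha_2;r)\}$. Set

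$$L(r)=\{Z(r)'A(r)Z(r)\}^{-1}Z(r)'A(r)u(r),$$

with $L(r)=0$ if the inverse does not exist. The GTM is $L_G=L(\rho)$.

**Definition 2.2.** For an estimator $\hat\rho$, which may depend on the data in any way, the PGTM is $L_{PG}=L(\hat\rho)$.

Let $\Delta=\alpha_2-\alpha_1$ and $\xi_l=F^{-1}(\alpha_l)$ for $l=1,2$, and define

$$\varphi(t)=\min\{\max(t,\xi_1),\xi_2\},\qquad \psi(t)=\Delta^{-1}\{\varphi(t)-E\varphi(e)\}.$$

The trimmed mean of a distribution function $G$ is $M(G)=\Delta^{-1}\int_{\alpha_1}^{\alpha_2}G^{-1}(a)\,da$. Let $F_r$ be the distribution function of $e_i(r)$, let $\mathbf 1$ be the $q$-vector of ones, and let $\iota=(1,0,\dots,0)'\in\mathbb R^p$. For $r$ near $\rho$, the population shift of the intercept is

$$\nu(r)=M(F_r)/(1-\mathbf 1'r).$$

## 3. Asymptotic theory of GTM and PGTM

Assumptions (a1)–(a3) of the Appendix are in force throughout. They are the conditions on stationarity, on $F$ and on the leverages described in the Introduction. We begin with known $\rho$, where the result is the Ruppert–Carroll representation under these assumptions.

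**Lemma 3.1.** *The GTM satisfies*

$$(Z'Z)^{1/2}\{L_G-\beta-\nu(\rho)\iota\}=(Z'Z)^{-1/2}\sum_{i=1}^nz_i\psi(e_i)+o_p(1).$$

The main theorem determines when this representation survives the estimation of $\rho$.

**Theorem 3.2.** *Let $\rho\ne0$ and $0<\eta_n\to0$. The following are equivalent.*

(i) *Condition (1.2) holds.*

(ii) *There are nonrandom functions $\nu_n$ such that, for every design satisfying (a3) and every $\hat\rho=\rho+O_p(\eta_n)$,*

$$(Z'Z)^{1/2}\{L_{PG}-\beta-\nu_n(\hat\rho)\iota\}=(Z'Z)^{-1/2}\sum_{i=1}^nz_i\psi(e_i)+o_p(1). \tag{3.1}$$

(iii) *For every uniformly bounded design with $p=2$ and $\liminf\lambda_{\min}(X'X/n)>0$, and every nonrandom $r_n=\rho+O(\eta_n)$, the slopes of $L(r_n)$ and $L_G$ differ by $o_p(n^{-1/2})$.*

*If $\rho=0$, then (ii) holds for every $\eta_n\to0$, with no tail condition.*

The term $\nu_n(\hat\rho)\iota$ affects only the intercept, so the slopes have the usual normal limit.

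**Corollary 3.3.** *Suppose that (1.2) holds or $\rho=0$, and that $\hat\rho=\rho+O_p(\eta_n)$ with $\eta_n\to0$. For nonrandom vectors $a_n\neq0$ with first entry zero,*

$$\frac{a_n'(L_{PG}-\beta)}{\{a_n'(Z'Z)^{-1}a_n\}^{1/2}}\ \xrightarrow{d}\ N\bigl(0,E\psi^2(e)\bigr).$$

Two cases of the criterion are of particular interest.

**Corollary 3.4.** *Let $\rho\ne0$.*

(a) *Statement (ii) holds for every $\eta_n\to0$, and hence covers every consistent $\hat\rho$, if and only if $E(\log^+|e|)^2<\infty$.*

(b) *For any fixed $a>0$, statement (ii) holds with $\eta_n=n^{-a}$ if and only if*

$$\int_x^{\exp(x)}t\,P(\log|e|>t)\,dt\to0\qquad(x\to\infty).$$

Thus all polynomial rates, including the root-$n$ rate, cover the same innovation laws. If $P(\log|e|>t)\sim t^{-2}$, the errors are stationary and the GTM is asymptotically normal, yet no polynomial rate guarantees equivalence.

We next consider the intercept.

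**Theorem 3.5.** *Under the hypotheses of Corollary 3.3, suppose also that $\rho=0$ or $t^2P(\log|e|>t)\to0$. Then (3.1) holds with $\nu_n=\nu$, so that*

$$(Z'Z)^{1/2}\bigl[L_{PG}-L_G-\{\nu(\hat\rho)-\nu(\rho)\}\iota\bigr]=o_p(1). \tag{3.2}$$

*In particular, (3.2) holds for every consistent $\hat\rho$ if $E(\log^+|e|)^2<\infty$. Moreover:*

(a) *If $F$ is symmetric and $\alpha_1=1-\alpha_2$, then $\nu$ is constant.*

(b) *If $E|e|<\infty$, then*

$$\nu(r)-\nu(\rho)=\frac{M(F)-Ee}{(1-\mathbf 1'\rho)^2}\,\mathbf 1'(r-\rho)+o(\|r-\rho\|).$$

In case (a), the whole vectors $L_{PG}$ and $L_G$ are equivalent. In general they are not. Take $q=1$, centred exponential innovations, symmetric trimming, a design with $X'X/n$ converging to a positive definite matrix, and $\hat\rho=\rho+n^{-1/2}$. Then $n^{1/2}$ times the difference of the intercepts tends in probability to $M(F)/(1-\rho)^2\neq0$. Theorem 3.6 of Lai et al. therefore needs the correction in (3.2).

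Finally, a consistent estimator of $\rho$ exists without further assumptions. The following one uses the minimum error entropy criterion of Erdogmus and Principe (2002).

**Proposition 3.6.** *Let $\mathcal R$ be a compact set containing $\rho$, and put $t_i=u_i(r)-z_i(r)'b$. If $(\hat\rho,\hat b)$ maximizes*

$$(n-q)^{-2}\sum_{i,k>q}\exp\{-(t_i-t_k)^2/2\}$$

*over $\mathcal R\times\mathbb R^p$ to within $1/n$, then $\hat\rho\to\rho$ in probability.*

## Appendix

Let $X$ have rows $x_i'$ and put $S=X'X$. The assumptions are as follows.

**(a1)** The polynomial $\Phi(z)=1-\sum_k\rho_kz^k$ has no zero in $|z|\le1$. If $\rho\ne0$, then $E\log^+|e|<\infty$. The errors are the causal stationary solution of (1.1).

**(a2)** $F$ is continuous. For some $c>0$ and $l=1,2$, we have $F(t)-F(s)\ge c(t-s)$ for all $s<t$ in a neighbourhood of $\xi_l$.

**(a3)** For large $n$, $S$ is nonsingular, and $h_n=\max_ix_i'S^{-1}x_i$ satisfies $h_n\log^2n\to0$.

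The logarithmic moment in (a1) is the usual condition for the stationary solution to exist. The design conditions of Lai et al. give $h_n=O(n^{-1/2})$.

Below, $c$ and $C$ are positive constants that may change from line to line. By (a1), for some $\kappa\in(0,1)$,

$$W_i=\sum_{k\ge1}\pi_ke_{i-k},\qquad\|\pi_k\|\le C\kappa^{2k},\qquad W_i^*:=\sum_{k\geq1}\|\pi_k\|\,|e_{i-k}|<\infty\ \text{ a.s.}$$

### Preliminary results

**Lemma A.1.** *Let $m\ge0$ be an integer, and let $R_j=R(e_j)$ be nonnegative integers with $ER_0^2\le1/8$. Let $Y_i$ be a fixed measurable function of $\bigl(e_{i-k}I(k\le R_{i-k}+m)\bigr)_{k\ge0}$. Let $\mathcal F$ be a VC-subgraph class, measurably indexed by a Euclidean parameter, with $|f(i,y)|\le w_ig(y)$ and $0\le g\le1$. Then*

$$E\sup_{f\in\mathcal F}\Bigl|\sum_{i=1}^n\{f(i,Y_i)-Ef(i,Y_i)\}\Bigr|\le C\Bigl[(m+1)\{Eg^2(Y_0)+ER_0^2\}\sum_iw_i^2\Bigr]^{1/2},$$

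*where $C$ depends only on the VC index.*

**Proof.** Take an independent copy $(e_j^\circ)$, with corresponding $R_j^\circ$ and $Y_i^\circ$, and put $\bar R_j=\max(R_j,R_j^\circ)$. Fix a residue class $\mathcal I\subset\mathbb Z$ modulo $m+1$. Say that $j\in\mathbb Z$ *touches* $i\in\mathcal I$ if $j\le i\le j+\bar R_j+m$. Join two points of $\mathcal I$ if some $j$ touches both, and call the connected components *blocks*. Let $D_i$ be the size of the block containing $i$.

For fixed $i\in\mathcal I$,

$$\chi:=\sum_{i'\in\mathcal I\setminus\{i\}}\sum_jP(j\text{ touches }i\text{ and }i')=2E\sum_{t\ge0}\{\bar R_0-t(m+1)\}_+\le2E\bar R_0^2\le4ER_0^2\le\tfrac12.$$

A shortest path between two points of a block uses distinct indices $j$, and events concerning distinct $j$ are independent. Summing over paths gives

$$E(D_i-1)\le\sum_{s\ge1}\chi^s\le8ER_0^2. \tag{4.1}$$

Condition on the unordered pairs $\{e_j,e_j^\circ\}$. They determine the blocks, and the orders within the pairs are independent fair coins. Each $j$ touches only one block. For a block $B$, the process

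$$f\mapsto\sum_{i\in B\cap[1,n]}\{f(i,Y_i)-f(i,Y_i^\circ)\}$$

depends only on the coins of the indices touching $B$. It changes sign when all those coins are reversed. The block processes are therefore conditionally independent and symmetric.

By Jensen's inequality, the expected supremum of the centred sum over $\mathcal I\cap[1,n]$ is thus at most

$$2E\sup_f\Bigl|\sum_B\varsigma_B\sum_{i\in B\cap[1,n]}f(i,Y_i)\Bigr|,$$

where the $\varsigma_B$ are independent random signs. Given both innovation sequences, the Cauchy–Schwarz inequality shows that this process is sub-Gaussian for the $L^2$ metric of the measure $\sum_{i\in\mathcal I\cap[1,n]}D_i\delta_{(i,Y_i)}$.

Covering numbers of a VC-subgraph class, at radius $\tau$ times the $L^2$ norm of an envelope, are bounded by a polynomial in $1/\tau$, uniformly in the measure. Dudley's entropy bound therefore bounds the conditional expectation by $C\{\sum_iD_iw_i^2g^2(Y_i)\}^{1/2}$; see van der Vaart and Wellner (1996, Theorem 2.6.7 and Corollary 2.2.8). By (4.1), $E\{D_ig^2(Y_i)\}\le Eg^2(Y_0)+8ER_0^2$. Take expectations and sum over the $m+1$ residue classes, using Cauchy–Schwarz once more. ∎

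In each application below, the subgraphs are fixed Boolean combinations of polynomial inequalities of bounded degree in the regressors and $Y_i$. Their VC indices are thus bounded in terms of $p$ and $q$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15, 2.6.17 and 2.6.18). Vectors are treated coordinatewise.

We need three further elementary facts.

*The design.* Put $v_i(r)=S^{-1/2}z_i(r)$ and $w_i=C\sum_{|k-i|\le q}\|S^{-1/2}x_k\|$, the sum being over $1\le k\le n$. For $r$ near $\rho$,

$$\|v_i(r)\|\le w_i,\qquad\sum_iw_i^2\le C,\qquad\max_iw_i\le Ch_n^{1/2}.$$

For $i>q$ we also have $\|v_i(r)-v_i(\rho)\|\le\|r-\rho\|w_i$.

The eigenvalues of $Q=S^{-1/2}Z'ZS^{-1/2}$ lie in $[c,C]$ for large $n$. Indeed, for a unit vector $a$, the sequence $a'S^{-1/2}x_i$, extended by zero, has $\ell^2$ norm one. By Parseval's identity, its filtered version has norm between the minimum and maximum of $|\Phi|$ on the unit circle. The boundary terms change the squared norm by $O(h_n)$.

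*The quantile equations.* Almost surely, simultaneously for all $(r,b)$, at most $N_0=q+p(q+1)$ indices $i>q$ satisfy $u_i(r)=z_i(r)'b$. To see this, note that at these indices $e_i$ is one common linear function of the $N_0$-vector $(W_i,x_i,\dots,x_{i-q})$. Among $N_0+1$ such vectors, one is a linear combination of earlier ones, with coefficients that can be chosen measurably from these vectors. The corresponding $e_i$ then equals a variable determined by the past. This has probability zero because $F$ is continuous, and there are only finitely many index sets.

Put

$$I_{1i}=I\{u_i(r)<z_i(r)'\hat\beta(\alpha_1;r)\},\qquad I_{2i}=I\{u_i(r)\le z_i(r)'\hat\beta(\alpha_2;r)\}.$$

The subgradient condition for a regression quantile and the bound on ties give, for all $r$ near $\rho$,

$$\Bigl\|\sum_{i>q}v_i(r)(I_{li}-\alpha_l)\Bigr\|\le Ch_n^{1/2},\qquad l=1,2. \tag{4.2}$$

*The functional $M$.* With $J(a)=\min\{\max(a,\alpha_1),\alpha_2\}$, Fubini's theorem gives

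$$\Delta\{M(G_1)-M(G_2)\}=\int\{J(G_2(t))-J(G_1(t))\}\,dt.$$

Hence $|M(G_1)-M(G_2)|\le\Delta^{-1}\int|G_1-G_2|$. Suppose the $\alpha_l$-quantiles of both distributions are within $\delta$ of $\xi_l$ for $l=1,2$, and put $\mathcal N_\delta=\bigcup_l[\xi_l-\delta,\xi_l+\delta]$. Outside $\mathcal N_\delta$, the integrand equals $(G_2-G_1)I_{[\xi_1,\xi_2]}$. Therefore

$$\Bigl|M(G_1)-M(G_2)-\int\psi\,d(G_1-G_2)\Bigr|\le\Delta^{-1}\int_{\mathcal N_\delta}|G_1-G_2|\,dt. \tag{4.3}$$

### Proof of Lemma 3.1 and of sufficiency in Theorem 3.2

We allow $\eta_n=0$ in this proof; that case gives Lemma 3.1. For fixed $k\ge1$,

$$\log^+(k\eta_n|e|)\le\log^+(\eta_n|e|)+(\log k)I(k\eta_n|e|>1).$$

So (1.2) persists when $\eta_n$ is multiplied by a constant, and hence when it is multiplied by a sufficiently slowly diverging sequence. It is therefore enough to prove the representation of $L(r)$ uniformly over $\|r-\rho\|\le\eta_n$. All estimates in this proof are uniform over that ball, and sums in $i$ run over $q<i\le n$.

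**Step 1: truncation.** Put

$$\ell_j=\bigl\lceil\log^+(\eta_n|e_j|)/\log(1/\kappa)\bigr\rceil.$$

If $\rho=0$, put instead $\ell_j=qI(\eta_n|e_j|>1)$, and note that then $\pi_k=0$ for $k>q$. In both cases

$$\eta_n\|\pi_ke_j\|\le C\kappa^{2k-\ell_j}\quad(k>\ell_j),\qquad E\min(n,\ell_0^2)\to0,\qquad E\ell_0\to0. \tag{4.4}$$

Define $R_j=\ell_jI(\ell_j\le\sqrt n)$, so that $ER_0^2\to0$, and

$$W_i^{(m)}=\sum_{k\ge1}\pi_ke_{i-k}I(\ell_{i-k}\le\sqrt n,\ k\le\ell_{i-k}+m),\qquad e_i^{(m)}=e_i-(r-\rho)'W_i^{(m)}.$$

Lemma A.1 applies at level $m$ to $Y_i=(e_i,W_i^{(m)},W_i^{(m-1)})$, with the last entry omitted when $m=0$. By (4.4),

$$\eta_n\|W_i^{(m)}-W_i^{(m-1)}\|\le\min(C\kappa^m,\ \eta_nW_i^*),\qquad m\geq1. \tag{4.5}$$

Take $K=\lceil C\log n\rceil$ with $C$ large, and write $\tilde e_i=e_i^{(K)}$. Let $\mathcal B_i$ be the event that $\ell_{i-k}>\sqrt n$ and $\ell_{i-k}\ge k$ for some $k\ge1$. Outside $\mathcal B_i$, (4.4) gives, for large $n$,

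$$|e_i(r)-\tilde e_i|\le C\kappa^K+C\kappa^{\sqrt n}\le n^{-2}. \tag{4.6}$$

Moreover,

$$P(\mathcal B_i)\le E\{\ell_0I(\ell_0>\sqrt n)\},\qquad P\Bigl(\bigcup_{i=1}^n\mathcal B_i\Bigr)\le nP(\ell_0>\sqrt n)+P(\mathcal B_1)\to0. \tag{4.7}$$

In the pathwise inequalities below we may thus assume (4.6) for all $i$.

The distribution function of $\tilde e_i$ is $\tilde F_r(t)=EF\{t+(r-\rho)'W_0^{(K)}\}$. Put

$$\tilde\xi_l=\tilde F_r^{-1}(\alpha_l),\qquad\tilde\mu=M(\tilde F_r),\qquad\nu_n(r)=\tilde\mu/(1-\mathbf 1'r).$$

The function $\tilde F_r$ is continuous. Since $\eta_nW_0^*\to0$, it converges uniformly to $F$, and $\tilde\xi_l\to\xi_l$. Applying (a2) on the event that $\eta_nW_0^*$ is small gives

$$|\tilde F_r(\tilde\xi_l+s)-\alpha_l|\ge c\min(|s|,1),\qquad s\in\mathbb R. \tag{4.8}$$

**Step 2: the regression quantiles.** Write $v_i=v_i(r)$ and

$$d_l=S^{1/2}\{\hat\beta(\alpha_l;r)-\beta-\tilde\xi_l\iota/(1-\mathbf 1'r)\}.$$

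Then $I_{li}=I\{e_i(r)\le\tilde\xi_l+v_i'd_l\}$, with strict inequality when $l=1$. Lemma A.1 at level $K$ gives

$$\sup_{r,t,d}\Bigl\|\sum_iv_i\{I(\tilde e_i\le t+v_i'd)-\tilde F_r(t+v_i'd)\}\Bigr\|=O_p(\sqrt{\log n}). \tag{4.9}$$

We have

$$v_i'd_l\,(I_{li}-\alpha_l)\ge v_i'd_l\,\{I(\tilde e_i\le\tilde\xi_l+v_i'd_l/2)-\alpha_l\}-2n^{-2}.$$

This is trivial if $|v_i'd_l|\le2n^{-2}$, and follows from (4.6) otherwise. Sum over $i$ and use (4.2), (4.8), (4.9) and $\sum_iv_iv_i'=Q+o(1)$. The result is

$$c\|d_l\|\min(\|d_l\|,h_n^{-1/2})\le\sum_i|v_i'd_l|\min(|v_i'd_l|,1)\le\|d_l\|\,O_p(\sqrt{\log n})+C/n.$$

By (a3), it follows that $\|d_l\|=O_p(\sqrt{\log n})$ and $\max_i|v_i'd_l|=o_p(1)$. In particular, with probability tending to one, the trimming indicator equals $I_{2i}-I_{1i}$ for every $i>q$.

**Step 3: the trimmed normal equations.** Let $\tilde I_{li}=I(\tilde e_i\le\tilde\xi_l)$. Checking the two cases in which $I_{li}\neq\tilde I_{li}$ gives

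$$|\tilde e_i-\tilde\xi_l|\,|I_{li}-\tilde I_{li}|\le v_i'd_l\,(I_{li}-\tilde I_{li})+n^{-2}.$$

By (4.2), (4.9) and Step 2, the right side sums to $O_p(\log n)$. Hence

$$\sum_i\|v_i\|\,|\tilde e_i-\tilde\xi_l|\,|I_{li}-\tilde I_{li}|=O_p(h_n^{1/2}\log n)=o_p(1).$$

Using (4.2) and (4.6) again,

$$\sum_iv_i\{e_i(r)-\tilde\mu\}I_{li}=\sum_iv_i\{(\tilde e_i-\tilde\xi_l)\tilde I_{li}+(\tilde\xi_l-\tilde\mu)\alpha_l\}+o_p(1).$$

Let $\tilde\varphi$ denote clipping to $[\tilde\xi_1,\tilde\xi_2]$. Subtract the expression in braces on the right for $l=1$ from that for $l=2$. The difference is $\tilde\varphi(\tilde e_i)$ plus a constant, and it has mean zero by the definition of $\tilde\mu$. Thus

$$\sum_iv_i\{e_i(r)-\tilde\mu\}(I_{2i}-I_{1i})=\sum_iv_i\{\tilde\varphi(\tilde e_i)-E\tilde\varphi(\tilde e_i)\}+o_p(1). \tag{4.10}$$

For each $\delta>0$, with probability tending to one, for all $i$ and $r$,

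$$|I_{li}-I(e_i\le\xi_l)|\le I(|e_i-\xi_l|\le\delta+\eta_nW_i^*).$$

The expectation of the right side tends to zero as $n\to\infty$ and then $\delta\to0$. Markov's inequality for these terms, and Chebyshev's inequality for the independent indicators $I(e_i\le\xi_l)$, give

$$\sum_iv_iv_i'(I_{2i}-I_{1i})=\Delta Q+o_p(1). \tag{4.11}$$

**Step 4: removing $r$.** Decompose

$$v_i\tilde\varphi(\tilde e_i)-v_i(\rho)\varphi(e_i)=\{v_i\tilde\varphi(e_i^{(0)})-v_i(\rho)\varphi(e_i)\}+\sum_{m=1}^Kv_i\{\tilde\varphi(e_i^{(m)})-\tilde\varphi(e_i^{(m-1)})\}.$$

Call the first term the term of level 0. Its norm is at most $Cw_i\min\{1,\eta_n\|W_i^{(0)}\|+o(1)\}$. The norm of the term of level $m\ge1$ is at most $w_i\eta_n\|W_i^{(m)}-W_i^{(m-1)}\|$.

By (4.5), every level $m$ therefore has an envelope $C\kappa^mw_ig_{nm}(Y_i)$, where $0\le g_{nm}\le1$ and $Eg_{nm}^2\to0$ for fixed $m$. By Lemma A.1, the expected supremum of the centred sum over $i$ is at most

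$$C\sum_{m=0}^K\kappa^m\sqrt{m+1}\,\bigl(Eg_{nm}^2+ER_0^2\bigr)^{1/2}.$$

This tends to zero by dominated convergence. So (4.10) equals $\Delta\sum_iv_i(\rho)\psi(e_i)+o_p(1)$, which is $O_p(1)$.

The first $q$ rows add $O_p(h_n^{1/2})$ to (4.10) and $O(h_n)$ to (4.11). Consequently

$$S^{1/2}\{L(r)-\beta-\nu_n(r)\iota\}=Q^{-1}\sum_{i=1}^nv_i(\rho)\psi(e_i)+o_p(1).$$

Multiplication by the bounded matrix $(Z'Z)^{1/2}S^{-1/2}$ gives (3.1). This proves Lemma 3.1, the implication (i)⇒(ii), and the assertion for $\rho=0$. Subtracting the two representations and using $Z'Z\ge cS$ gives (ii)⇒(iii). ∎

### Proof of necessity in Theorem 3.2

Assume (iii). We construct a two-sample design whose signs follow the oscillation left by a large innovation.

**Step 1: the transformation and the design.** Since $\rho\ne0$, $\Phi$ has a factor $1-\lambda z$ with $0<|\lambda|<1$. Let $\vartheta=\arg\lambda$ and define $r=r_n$ by

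$$1-\sum_{k=1}^qr_kz^k=\Phi(z)\Bigl\{1+\frac{\eta_n}2\Bigl(\frac{\lambda z}{1-\lambda z}+\frac{\bar\lambda z}{1-\bar\lambda z}\Bigr)\Bigr\}.$$

The right side is a real polynomial of degree at most $q$ with constant term 1. We have $r=\rho+O(\eta_n)$ and

$$e_i(r)=e_i+\eta_n\sum_{k\ge1}|\lambda|^k\cos(k\vartheta)\,e_{i-k}. \tag{4.12}$$

Put $\theta_i=i\vartheta+2\pi i/n$. Let $s_i=1$ if $\cos\theta_i\ge0$, and $s_i=-1$ otherwise. Summing geometric series in Weyl's criterion shows that $\theta_1,\dots,\theta_n$ are asymptotically uniform modulo $2\pi$. The two groups $\{q<i\le n:s_i=\pm1\}$ therefore have sizes $n_\pm\sim n/2$.

Take $x_i=(1,x_{i2})'$, where $x_{i2}=0$ for $i\le q$ and

$$x_{i2}=s_i+\sum_kr_kx_{i-k,2},\qquad i>q.$$

Then $z_i(r)=(1-\mathbf 1'r,\ s_i)'$ for $i>q$. The design is bounded, because the recursion is uniformly stable for large $n$. Also $\sum_{i>q}z_i(r)z_i(r)'\le CX'X$, so $\lambda_{\min}(X'X)\ge cn$. Hence (iii) applies.

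**Step 2: reduction to two trimmed means.** Clip the variables $e_i(r)$ to a fixed bounded interval containing $[\xi_1,\xi_2]$ in its interior. Let $G_\pm$ be their empirical distributions in the two groups. Both converge weakly, in probability, to the law of the clipped $e$.

By (4.2), the sum of $I_{li}$ over each group is $\alpha_ln_\pm+O(1)$. Each fitted quantile is constant within a group. The retained errors in a group are thus the order statistics with ranks between $\alpha_1n_\pm+O(1)$ and $\alpha_2n_\pm+O(1)$, and their mean is $M(G_\pm)+O_p(1/n)$.

The error in the least-squares slope is half the difference of these two means, apart from $O_p(1/n)$ due to the initial rows. By Lemma 3.1 and (iii),

$$T:=\frac{\sqrt n}2\{M(G_+)-M(G_-)\}-\frac1{\sqrt n}\sum_{i=1}^n\sigma_{ni}\psi(e_i)\ \xrightarrow{p}\ 0. \tag{4.13}$$

Here $\sigma_{ni}$, the second entry of $n(Z'Z)^{-1}z_i$, is nonrandom and bounded.

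**Step 3: the effect of one innovation.** Put $N(t)=\log^+(\eta_n|t|)/\log(1/|\lambda|)$. Choose $a_n\to\infty$ and $b_n=o(n)$ such that

$$a_n^2P(\eta_n|e|>1)\to0,\qquad nP\{N(e)>b_n\}\to0. \tag{4.14}$$

The second choice is possible because $E\log^+|e|<\infty$. Fix a small $\tau>0$. Let $\mathcal J_n$ be the set of $j\in(q,n-b_n]$ for which $\theta_j$ is within $\tau$ of $2\pi\mathbb Z$. Then $|\mathcal J_n|\sim\tau n/\pi$.

A superscript $j,t$ will mean that $e_j$ has been replaced by $t$. Consider arbitrary sequences $j\in\mathcal J_n$ and $t$ with $N=N(t)\in[a_n,b_n]$. Limits proved along all such sequences hold uniformly in $j$ and $t$. By (4.12) and the Lipschitz bound for $M$,

$$\sqrt n\,|T^{j,t}-T|\le C\Bigl\{1+\sum_{k\ge1}\min(1,\eta_n|\lambda|^k|t-e_j|)\Bigr\}\le C\{N+\log^+(\eta_n|e_j|)\}. \tag{4.15}$$

With probability tending to one, $|e_j|\le|t|/2$. The changes at lags $k>N$ then have bounded absolute sum. Since $N=o(n)$, the distributions $G_\pm^{j,t}$ have the same weak limit as $G_\pm$. We may therefore apply (4.3) to them, for any $\delta>0$. A changed observation contributes at most $n_\pm^{-1}\min(4\delta,|\text{change}|)$ to the integral on its right side. Letting $\delta\to0$ gives

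$$\sqrt n\,(T^{j,t}-T)=\sum_{1\le k\le N}s_{j+k}\{\psi(e^{j,t}_{j+k}(r))-\psi(e_{j+k}(r))\}+o_p(N). \tag{4.16}$$

Multiply by $\operatorname{sgn}t$ and divide the terms into three classes.

- Terms with $\cos k\vartheta=0$ vanish.
- There are at most $(2\tau+o(1))N$ terms with $0<|\cos k\vartheta|\le2\tau$, and each is bounded. For irrational $\vartheta/\pi$ this follows from equidistribution. For rational $\vartheta/\pi$ there are none once $\tau$ is small.
- If $|\cos k\vartheta|>2\tau$, then $s_{j+k}=\operatorname{sgn}\cos k\vartheta$ for large $n$. Such a term is nonnegative, because $\psi$ is nondecreasing.

For every $k$, either $|\cos k\vartheta|\ge1/2$ or $|\cos2k\vartheta|\ge1/2$. So at least $N/8-1$ indices $k\le N/2$ have $|\cos k\vartheta|\ge1/2$. At these indices the argument of $\psi$ moves by at least $|\lambda|^{-N/2}/4$, which tends to infinity.

With $\varsigma_k=s_{j+k}\operatorname{sgn}t$, each corresponding term thus equals $\varsigma_k\{\psi(\varsigma_k\infty)-\psi(e_{j+k})\}$ up to an error that tends to zero in $L^1$, uniformly in $k$. The variables $\psi(e_{j+k})$ are independent, bounded and centred, and

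$$\varsigma_k\psi(\varsigma_k\infty)\ge c_0:=\min\{\psi(\infty),-\psi(-\infty)\}>0.$$

Hence $\operatorname{sgn}t$ times (4.16) is at least $\{c_0/8-C\tau-o_p(1)\}N$. For $\tau$ small enough,

$$P\{\operatorname{sgn}(t)\,(T^{j,t}-T)\ge cN/\sqrt n\}\to1. \tag{4.17}$$

**Step 4: projection.** Let $H=\arctan$. On the event in (4.17), intersected with $\{|T|\le1\}$,

$$\operatorname{sgn}(t)\{H(T^{j,t})-H(T)\}\ge c\min(1,N/\sqrt n).$$

This intersection has probability tending to one. By (4.15), the left side is always bounded in absolute value by

$$C\min(1,N/\sqrt n)+Cn^{-1/2}\log^+(\eta_n|e_j|),$$

and $E\log^+(\eta_n|e|)\to0$. Taking expectations, we obtain for large $n$, uniformly in $j$ and $t$,

$$\bigl|E\{H(T)\mid e_j=t\}-EH(T)\bigr|\ge c\min\{1,N(t)/\sqrt n\}.$$

The centred conditional expectations given different $e_j$ are orthogonal projections of $H(T)$ onto orthogonal subspaces. Bessel's inequality gives

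$$\operatorname{Var}H(T)\ge\sum_{j\in\mathcal J_n}\operatorname{Var}E\{H(T)\mid e_j\}\ge c\,E\bigl[\min\{n,N(e)^2\}\,I\{a_n\le N(e)\le b_n\}\bigr].$$

The left side tends to zero by (4.13). Together with (4.14), this yields $E\min\{n,N(e)^2\}\to0$, which is equivalent to (1.2). ∎

### Proof of Corollaries 3.3 and 3.4

Corollary 3.3 follows from (3.1) and Lindeberg's theorem, since $\psi$ is bounded and $\max_iz_i'(Z'Z)^{-1}z_i\le Ch_n$.

If $E(\log^+|e|)^2<\infty$, dominated convergence gives (1.2) for every $\eta_n\to0$. Every consistent estimator has error $O_p(\eta_n)$ for some such sequence. If the moment is infinite, the expectation in (1.2) diverges for each constant $\eta_n=\eta>0$, and hence for some sufficiently slow $\eta_n\to0$. This proves Corollary 3.4(a).

For (b), put $V(u,v)=\int_u^vtP(\log|e|>t)\,dt$. The expectation in (1.2) equals $\int_0^{\sqrt n}2tP(\log|e|>t+a\log n)\,dt$. For large $n$ it lies between

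$$V(2a\log n,\sqrt n)\qquad\text{and}\qquad2V(a\log n,\ a\log n+\sqrt n).$$

The second interval is covered by two intervals of the form $[x,\exp(x)]$, with $x=a\log n$ and $x=n^a$. Conversely, for large $x$, the interval $[x,\exp(x)]$ is covered by two intervals $[2a\log n_l,\sqrt{n_l}]$, with $n_1=\lfloor\exp(x/(2a))\rfloor$ and $n_2=\lfloor\exp(\sqrt{n_1}/(2a))\rfloor$. So (1.2) is equivalent to $V(x,\exp(x))\to0$. ∎

### Proof of Theorem 3.5

Under the additional hypothesis, (4.7) gives $P(\mathcal B_i)=o(n^{-1/2})$. By (4.6), there is then a sequence $\gamma_n=o(n^{-1/2})$ such that, uniformly over the ball and over $a\in[\alpha_1,\alpha_2]$,

$$\tilde F_r^{-1}(a-\gamma_n)-\gamma_n\le F_r^{-1}(a)\le\tilde F_r^{-1}(a+\gamma_n)+\gamma_n.$$

These quantiles are uniformly bounded, so integration gives $\nu_n(r)-\nu(r)=o(n^{-1/2})$. Since $\|(Z'Z)^{1/2}\iota\|=O(\sqrt n)$, we may replace $\nu_n$ by $\nu$ in (3.1). Subtracting Lemma 3.1 gives (3.2).

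If $F$ is symmetric about $\mu_0$, then $F_r$ is symmetric about $\mu_0(1-\mathbf 1'r)/(1-\mathbf 1'\rho)$. This proves (a).

For (b), let $\omega$ be the modulus of continuity of $F$. For every $s$,

$$\int_{\mathcal N_\delta}|F(t+s)-F(t)|\,dt\le2|s|\,\omega(2\delta).$$

Since $E\|W_0\|<\infty$ and $\delta$ is arbitrary, (4.3) gives

$$M(F_r)-M(F)=E\psi\{e_0-(r-\rho)'W_0\}+o(\|r-\rho\|).$$

The function $s\mapsto E\psi(e_0-s)$ is Lipschitz, vanishes at zero and has derivative $-1$ there. By independence and dominated convergence, the right side equals $-(r-\rho)'EW_0+o(\|r-\rho\|)$. Finally $EW_0=\mathbf 1\,Ee/(1-\mathbf 1'\rho)$, and the quotient rule gives (b). ∎

### Proof of Proposition 3.6

For a distribution $G$ with characteristic function $\hat G$, put

$$\Gamma(G)=\iint\exp\{-(s-t)^2/2\}\,dG(s)\,dG(t)=E|\hat G(U)|^2,$$

where $U$ is standard normal. The criterion is $\Gamma(G_{r,b})$, where $G_{r,b}$ is the empirical distribution of the residuals. Let $\bar G_{r,b}=EG_{r,b}$.

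We first show that $\sup_{r,b}|\Gamma(G_{r,b})-\Gamma(\bar G_{r,b})|=o_p(1)$. Replace $W_i$ by the first $m$ terms of its series. The kernel is bounded and Lipschitz, so the expected supremum of the resulting changes is at most $CE\min(1,\|\sum_{k>m}\pi_ke_{-k}\|)$. This tends to zero as $m\to\infty$, uniformly in $n$. For fixed $m$, Lemma A.1 with $R_j=0$ shows that the empirical and expected distribution functions differ by $O_p(n^{-1/2})$, uniformly in $(r,b)$ and in their argument. The claim follows, because $|\Gamma(G_1)-\Gamma(G_2)|\le4\sup|G_1-G_2|$.

Now $\bar G_{r,b}$ is the convolution of $F_r$ with a distribution that is degenerate when $b=\beta$. Hence $\Gamma(\bar G_{r,b})\le\Gamma(F_r)$, with equality at $b=\beta$. It follows that $\Gamma(F_{\hat\rho})\ge\Gamma(F)-o_p(1)$.

For $r\ne\rho$, the distribution $F_r$ is the convolution of $F$ with the nondegenerate law of $-(r-\rho)'W_0$, so $\Gamma(F_r)<\Gamma(F)$. Continuity of $r\mapsto\Gamma(F_r)$ and compactness of $\mathcal R$ complete the proof. ∎
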